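# Buser Inequalities without Pointwise Hypotheses, with Applications to Classical Spectral Cuts of Probability Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Miller, Walkington and Wang showed that Buser's inequality fails for the operator behind classical spectral clustering, and they restored it by changing the operator. We keep the operator and prove two inequalities that take the place of Buser's. Neither needs a pointwise bound on the density or the curvature.

The first bounds the principal eigenvalue in terms of a cut and the distribution of the score $\nabla\log\rho$. It is dimension-free, and for bisections it is optimal up to a universal constant for every modulus of integrability of the score. This gives an exact criterion for when a sparse bisection forces the spectral cut to be sparse.

The second holds on every closed weighted manifold and on weighted $\mathbb R^d$. Curvature enters only through the $L^1$ norm of the negative part of the Ricci tensor. On unweighted $d$-manifolds its coefficient is $(d-2)/(d-1)$, which is optimal for every $d\ge3$.

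## 1 Introduction

Spectral clustering splits a data set by thresholding an eigenvector of a graph Laplacian [SM00]. When the data are samples from a probability density, the limiting procedure thresholds an eigenfunction of a weighted Laplacian [GS18]. Cheeger's inequality says that the resulting cut is sparse if the eigenvalue is small. A guarantee also needs the reverse implication, that a sparse cut makes the eigenvalue small. This is the role of Buser's inequality.

Chu, Miller, Walkington and Wang [CMWW20, §6] showed that Buser's inequality fails for the density proportional to $|x|+\epsilon$ on $(-1,1)$. Its central cut has sparsity of order $\epsilon$, while its eigenvalue has order $1/\log(1/\epsilon)$. The eigenvalue does still tend to zero, and this suggests two questions.

1. For which densities does a very sparse cut force a small eigenvalue, and at what rate?
2. What is left of Buser's inequality when the curvature has no useful lower bound?

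We answer both for cuts with a given amount of mass on each side.

### 1.1 Definitions

Throughout, $\mu$ is a probability measure with density $\rho$ on an open subset of $\mathbb R^d$ or on a Riemannian manifold. We write $\|\cdot\|$ for the $L^2(\mu)$ norm.

**Definition 1.1.** A **cut** is a Borel set $A$ with $0<\mu(A)<1$. Its **mass** is $m=\min(\mu(A),\mu(A^c))$. Its **perimeter** is
$$|\partial A|=\inf\ \liminf_{j\to\infty}\int|\nabla\phi_j|\,d\mu ,$$
where the infimum is over locally Lipschitz $\phi_j$ with values in $[0,1]$ and $\phi_j\to1_A$ in $L^1(\mu)$. Its **sparsity** is $\Phi(A)=|\partial A|/m$.

If $\rho$ is continuous and positive and $\partial A$ is smooth, then $|\partial A|=\int_{\partial A}\rho$.

**Definition 1.2.** For a locally Lipschitz $u\in L^2(\mu)$ of positive variance, the **Rayleigh quotient** is $R(u)=\|\nabla u\|^2/\operatorname{Var}_\mu u$. The **principal eigenvalue** is $\lambda_2=\inf R(u)$, and a minimizer is a **principal eigenfunction**. The **sweep sparsity** of $u$ is $\Phi_{\rm sweep}(u)=\inf_t\Phi(\{u>t\})$.

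These are the $(1,1,1)$ notions of [CMWW20]. Normalized spectral clustering of samples from $\rho$ corresponds to the same notions for the density proportional to $\rho^2$ [GS18, CMW23].

**Definition 1.3.** Let $\Omega\subset\mathbb R^d$ be open and convex, and let $\rho\in W^{1,1}_{\rm loc}(\Omega)$. Fix any convex $U:\Omega\to\mathbb R$. The **score** is $b=\nabla\log\rho+\nabla U$, and we assume $|b|\in L^1(\mu)$. The **score modulus** is
$$\omega(s)=\sup\Big\{\int\theta|b|\,d\mu:\ 0\le\theta\le1,\ \int\theta\,d\mu\le s\Big\}.$$

Equivalently, $\omega(s)$ is the integral over $[0,s]$ of the decreasing rearrangement of $|b|$. Thus $\omega$ is nondecreasing, concave and uniformly continuous, with $\omega(0)=0$. The basic choice is $U=0$. Other choices discard a log-concave factor of $\rho$ at no cost. The density is allowed to vanish.

**Definition 1.4.** Let $M$ be $\mathbb R^d$ or a closed connected $d$-manifold, and let $\rho$ be smooth and positive. Put $\operatorname{Ric}_\mu=\operatorname{Ric}-\nabla^2\log\rho$. Let $k(x)\ge0$ be the negative part of its least eigenvalue at $x$. The **curvature excess** at level $K\ge0$ is
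$$\kappa(K)=\int(k-K)_+\,d\mu .$$

### 1.2 Past Work

**Buser's inequality under a curvature bound.** Buser [Bus82] reversed Cheeger's inequality [Che70] on manifolds with Ricci curvature bounded below. Ledoux [Led04] obtained the dimension-free form $\lambda_2\le C(\Phi^2+\sqrt K\,\Phi)$ when $k\le K$. Milman [Mil10] derived isoperimetry from concentration, and De Ponti and Mondino [DM21] improved the constants and treated nonsmooth spaces. All of these results assume a uniform lower bound on curvature.

**Integral curvature.** Isoperimetric estimates under $L^q$ bounds on Ricci curvature, with $q>d/2$, appear in [Gal88, BPP93, PS98]. The closest result to our second inequality is due to Carron and Rose [CR21]. They prove Buser's inequality, with a dimensional constant, when the Kato constant of $k$ is at most $1/(16d)$.

**Probability densities.** For Lipschitz densities, [CMWW20] proves a Buser inequality in which mass, perimeter and energy are weighted by $\rho$, $\rho^2$ and $\rho^3$. Chu, Miller and Walkington [CMW23] reweight arbitrary densities by a local length scale. For the classical operator, their result needs $\rho$ to vary by a bounded factor on balls of a fixed radius. A qualitative relative of our Fisher information bound is the fact that the diffusion associated with $\rho$ avoids $\{\rho=0\}$ when $\sqrt\rho\in H^1$ [MZ85].

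**Margins and transport.** Separating two classes by a margin is dual to matching them. This duality is used in adversarial learning [BCM19, PJ20]. Bungert and Stinson [BS24] relate the cost of a margin to weighted perimeter as the margin tends to zero. Density bounds along optimal transport come from McCann [McC97], and Rajala [Raj12], among others, used such bounds to prove Poincaré inequalities.

### 1.3 Contributions

We state the application first. Hypotheses on $b$ refer to the setting of Definition 1.3, and hypotheses on $k$ to that of Definition 1.4.

**Theorem 1.5 (Classical Spectral Sweep Cuts are Sparse).** *Let $A$ be a cut of mass $m$ and sparsity $\Phi\in(0,\infty)$, and let $L>0$. Every principal eigenfunction satisfies $\Phi_{\rm sweep}(u)^2\le4\lambda_2$. The following bounds hold with a universal constant $C$.*

*(a) If $2<p<\infty$, and either $\int|b|^p\,d\mu\le mL^p$ or $\int k^{p/2}\,d\mu\le mL^p$, then*
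$$\lambda_2\le C\Big(\Phi^2+L^2(\Phi/L)^{\frac{p-2}{p-1}}\Big).$$

*(b) If the Fisher information $\int|b|^2\,d\mu$ is at most $mL^2$, and $\Phi<L$, then $\lambda_2\le CL^2/\log^2(L/\Phi)$.*

*(c) If $\rho$ is a mixture of $N$ Gaussians with identity covariance, with any centers and weights, then*
$$\lambda_2\le C\Big(\Phi^2+\Phi\sqrt{\log(e+N/|\partial A|)}\Big).$$

This follows from our two main theorems.

**Theorem 1.6 (Buser Inequality from the Score).** *In the setting of Definition 1.3, every cut $A$ of mass $m$ satisfies*
$$\lambda_2\le1728\left(m\int_0^m\frac{ds}{(|\partial A|+\omega(s))^2}\right)^{-1}.$$

For log-concave $\rho$ we may take $\omega=0$, and the bound reads $\lambda_2\le C\Phi^2$. If $|b|\le L$, it gives $\lambda_2\le C\Phi(\Phi+L)$. For the density proportional to $|x|+\epsilon$ we have $\omega(s)\le C\sqrt s$, and it gives the correct order $1/\log(1/\epsilon)$.

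**Theorem 1.7 (Buser Inequality from $L^1$ Curvature).** *In the setting of Definition 1.4, every cut $A$ and every $K\ge0$ satisfy*
$$2\sqrt{\lambda_2\,\mu(A)\mu(A^c)}\le\sqrt{\kappa(K)}+7(\lambda_2+K)^{1/4}|\partial A|^{1/2}.\tag{1}$$
*If $M$ is closed, $\rho$ is constant and $d\ge3$, then for every $\epsilon\in(0,1)$,*
$$2(1-\epsilon)\sqrt{\lambda_2\,\mu(A)\mu(A^c)}\le\sqrt{\tfrac{d-2}{d-1}\,\kappa(K)}+7\epsilon^{-\frac1{d-2}}(\lambda_2+K)^{1/4}|\partial A|^{1/2}.\tag{2}$$

When $k\le K$, inequality (1) is the Buser–Ledoux inequality. With $K=0$, inequality (2) gives an explicit positive lower bound on the perimeter of every bisection as soon as
$$\lambda_2>\frac{d-2}{d-1}\int k\,d\mu .$$

Both theorems have converses.

**Theorem 1.8 (Optimality).**

*(i) Let $\omega_0\not\equiv0$ be continuous, nondecreasing and concave on $[0,1]$, with $\omega_0(0)=0$. Let $0<P\le\omega_0(1)/16$, and put*
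$$Q=\Big(\int_0^{1/2}\frac{ds}{(P+\omega_0(s))^2}\Big)^{-1}.$$
*There is a density on $\mathbb R$ with $\omega\le\omega_0$ (for $U=0$), a cut of mass $1/2$ and perimeter $P$, and $\lambda_2\ge Q/384$. There is also a density on $\mathbb R^2$, with the same $\omega$ (for a quadratic $U$) and such a cut, whose principal eigenfunctions satisfy $\Phi_{\rm sweep}(u)^2\ge Q/(384\pi)$.*

*(ii) For each $d\ge3$ there is a sequence of metrics on $S^d$, with $\rho$ constant and cuts $A$ of mass $1/2$, such that*
$$\lambda_2\ge\Big(\frac{d-2}{d-1}-o(1)\Big)\kappa(0)\qquad\text{and}\qquad\frac{|\partial A|^2}{\lambda_2}\to0 .$$

Theorem 1.6 and part (i) answer our first question. Consider the densities, in all dimensions, with $\omega\le\omega_0$. Bisections with perimeter tending to zero force the eigenvalue, or the spectral sweep sparsity, to tend to zero **if and only if**
$$\int_0^{1/2}\frac{ds}{\omega_0(s)^2}=\infty .$$

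Part (ii) shows that the coefficient of $\kappa$ in (2) cannot be lowered. Letting $d\to\infty$ shows the same for (1). Section 7 also shows that the rates in Theorem 1.5(a) and (b) are attained.

### 1.4 Differences between this work and past work

1. We study the classical operator, whereas the main theorems of [CMWW20, CMW23] modify it.
2. Curvature is measured in $L^1$. There is no exponent above $d/2$ and no Kato condition.
3. Our bounds involve the mass of the cut and weaken as that mass tends to zero. Under their stronger hypotheses, [Gal88, CR21] control all cuts at once.
4. Our results concern the continuum problem. We prove nothing about convergence from samples.

#### 1.4.1 Technical Contribution

The usual proofs smooth $1_A$ by a mollifier or by heat flow. Controlling that smoothing takes uniform local information, which we do not have. We use two nonlinear constructions instead.

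For Theorem 1.6 we show that a cut can be widened to a margin by deleting little mass. The proof is a differential inequality along an optimal transport across the cut.

For Theorem 1.7 we solve a capillary equation. Its flux has length at most one, so Bochner's formula for the flux involves only the $L^1$ norm of the curvature. The solution may be very steep. However, the length of the flux is close to one wherever it is steep, and this provides a cutoff that removes the steep region.

## 2 Paper Organization

Section 3 proves Theorem 1.6, and Section 4 independently proves Theorem 1.7. Section 5 recalls Cheeger's inequality, and Section 6 deduces Theorem 1.5. Section 7 contains the examples that prove Theorem 1.8. Section 8 lists open problems.

## 3 Buser Inequality from the Score

### 3.1 Proof Strategy: Margins and Matchings

Write $d\nu=e^{-U}dx$ and $w=\rho e^U$, so that $\mu=w\nu$. Since $U$ is locally Lipschitz, $w\in W^{1,1}_{\rm loc}(\Omega)$ and $|\nabla w|=|b|w$ almost everywhere.

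We may assume $|\partial A|<\infty$. Fix $P>|\partial A|$ and set
$$W(s)=P+\omega(s),\qquad D(s)=\int_0^s\frac{dt}{W(t)} .$$

An **$r$-matching** is a measure on $\{(x,y):|x-y|\le r\}$ whose marginals are at most $\mu|_A$ and $\mu|_{A^c}$. We will show that all $r$-matchings have small mass. Duality then gives a margin of width $r$, and we combine the margins at all scales. We use two classical facts.

**Fact 3.1** (Strassen [Str65]). *The supremum of the masses of $r$-matchings is at least*
$$\inf_{S\subset\mathbb R^d\ \rm closed}\ \big[\mu(A\setminus S)+\mu(A^c\cap S^r)\big],\qquad S^r=\{y:\operatorname{dist}(y,S)\le r\}.$$

This is [Vil03, Theorem 1.27], applied after making each of $\mu|_A$ and $\mu|_{A^c}$ a probability measure by adding an atom at an isolated extra point.

**Fact 3.2** (Brenier [Bre91], McCann [McC97]). *Let $f_0\nu$ and $f_1\nu$ have equal finite mass and compact support in $\Omega$. Let $\pi$ be their coupling that minimizes $\int|x-y|^2d\pi$. For each $t\in(0,1)$, the image of $\pi$ under $z_t=(1-t)x+ty$ has the form $f_t\nu$, and*
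$$f_t(z_t)\le f_0(x)^{1-t}f_1(y)^t\qquad\pi\text{-a.e.}$$

Indeed, $y=\nabla\varphi(x)$ for a convex $\varphi$, and the Lebesgue densities $g_t=f_te^{-U}$ satisfy McCann's Jacobian equation
$$g_0(x)=g_t(z_t)\det\big((1-t)I+t\nabla^2\varphi(x)\big),\qquad 0<t\le1 .$$
The stated inequality follows from the concavity of $\log\det$ and the convexity of $U$.

### 3.2 Key Technical Lemma: Bounding the Mass of a Matching

**Lemma 3.3.** *The mass $q$ of any $r$-matching satisfies $D(3q/8)\le2r$.*

*Proof.* By exhaustion, we may assume that the matching is supported in $Z\times Z$, where $Z\subset\Omega$ is compact and convex. Let $f_0\nu$ and $f_1\nu$ be its marginals. Then $f_0\le w1_A$ and $f_1\le w1_{A^c}$. Let $\pi$ be the coupling of Fact 3.2.

*Step 1: selecting segments.* By optimality, $\int|x-y|^2d\pi\le r^2q$. Hence the pairs with $|x-y|\le2r$ have $\pi$-mass at least $3q/4$. Exchanging $A$ and $A^c$ if necessary, we may assume that
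$$\Gamma=\{(x,y)\in Z\times Z:\ |x-y|\le2r,\ \ 0<f_1(y)\le f_0(x)\}$$
satisfies $\pi(\Gamma)\ge3q/8$. Fact 3.2 gives $f_t(z_t)\le f_0(x)$ almost everywhere on $\Gamma$. Therefore every Borel $h\ge0$ satisfies
$$\int_\Gamma\frac{h(z_t)}{f_0(x)}\,d\pi\le\int\frac{h(z_t)}{f_t(z_t)}\,d\pi\le\int_Zh\,d\nu .\tag{3}$$

*Step 2: smoothing $w1_A$.* We claim that there are functions $F_j\ge0$, smooth near $Z$, such that $F_j\to w1_A$ almost everywhere on $Z$ and
$$\int\theta|\nabla F_j|\,d\nu\le W\Big(\int\theta F_j\,d\nu\Big)\qquad\text{whenever }0\le\theta\le1_Z .\tag{4}$$

Take $\phi_j$ as in Definition 1.1, with $\int|\nabla\phi_j|\,d\mu\le P'<P$. The product rule and the definition of $\omega$ give
$$\int\theta|\nabla(w\phi_j)|\,d\nu\le P'+\int\theta\phi_j|b|\,d\mu\le P'+\omega\Big(\int\theta w\phi_j\,d\nu\Big).$$
Mollifications of $w\phi_j$ converge to it in $W^{1,1}$ near $Z$. So the integrals on the two ends of this display converge, uniformly in $\theta$. Since $\omega$ is uniformly continuous and $P'<P$, a fine enough mollification $F_j$ satisfies (4). We can also arrange that $F_j\to w1_A$ in $L^1(Z)$. Passing to a subsequence proves the claim.

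*Step 3: a differential inequality.* Fix $F=F_j$, and define
$$Y(t)=\int_\Gamma\min\Big(1,\frac{F(z_t)}{f_0(x)}\Big)\,d\pi .$$
Consider the measure $1_\Gamma\,1_{\{F(z_t)<f_0(x)\}}\,f_0(x)^{-1}\pi$. By (3), its image under $z_t$ equals $\theta_t\nu$ for some $0\le\theta_t\le1_Z$. By construction,
$$\int\theta_tF\,d\nu\le Y(t).$$

For each pair in $\Gamma$, the integrand of $Y$ is Lipschitz in $t$. For almost every $t$, its derivative is bounded in absolute value by
$$\frac{2r\,|\nabla F(z_t)|}{f_0(x)}\,1_{\{F(z_t)<f_0(x)\}} .$$
By (3), this bound is integrable in $(t,x,y)$. Hence $Y$ is absolutely continuous, and (4) gives
$$|Y'(t)|\le2r\int\theta_t|\nabla F|\,d\nu\le2r\,W(Y(t)).$$
It follows that $D(Y(0))-D(Y(1))\le2r$.

Now let $j\to\infty$. The marginals of $\pi$ are absolutely continuous. So for $\pi$-almost every pair, $F_j(x)\to w(x)\ge f_0(x)$ and $F_j(y)\to0$. By dominated convergence, $Y(0)\to\pi(\Gamma)$ and $Y(1)\to0$. Thus $D(\pi(\Gamma))\le2r$. ∎

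**Corollary 3.4 (Margins).** *For every $s>0$ there is a Borel set $E$ with $\mu(E)\le3s$ such that $A\setminus E$ and $A^c\setminus E$ are at distance at least $D(s)/2$.*

*Proof.* Take $r=D(s)/2$. By Lemma 3.3, every $r$-matching has mass at most $8s/3<3s$. Fact 3.1 gives a closed set $S$ for which $E=(A\setminus S)\cup(A^c\cap S^r)$ has mass at most $3s$. Then $A\setminus E\subset S$, and $A^c\setminus E$ is disjoint from $S^r$. ∎

### 3.3 Upper Bounding the Numerator

Let $s_j=2^{-j}m/12$ and $W_j=W(s_j)$ for $j\ge0$. Let $E_j$ be the set given by Corollary 3.4 for $s=s_j$. Define
$$u_j(x)=\Big(1-\frac{2\operatorname{dist}(x,A\setminus E_j)}{D(s_j)}\Big)_+ .$$
Then $u_j=1_A$ outside $E_j$. Since $D(s_j)\ge s_j/W_j$, we have $|\nabla u_j|\le(2W_j/s_j)1_{E_j}$ almost everywhere.

Fix $n$, and put
$$\Sigma_n=\sum_{j\le n}\frac{s_j}{W_j^2},\qquad a_j=\frac{s_j}{W_j^2\,\Sigma_n},\qquad u=\sum_{j\le n}a_ju_j .$$
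Let $\xi_j=a_jW_j/\sqrt{s_j}$. Using $\mu(E_i\cap E_j)\le3\min(s_i,s_j)$ and $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, we get
$$\|\nabla u\|^2\le12\sum_{i,j\le n}2^{-|i-j|/2}\,\xi_i\xi_j\le72\sum_{j\le n}\xi_j^2=\frac{72}{\Sigma_n}.$$

### 3.4 Lower Bound on the Denominator

The weights $a_j$ sum to one, so $u=1_A$ outside $\bigcup_jE_j$. This union has mass at most $m/2$. Hence $u$ takes each of the values $0$ and $1$ on a set of mass at least $m/2$. It follows that $\operatorname{Var}_\mu u\ge m/4$.

### 3.5 Bounding the Rayleigh Quotient (Proof of Theorem 1.6)

The last two estimates give $\lambda_2\le288/(m\Sigma_n)$. Since $W$ is nondecreasing,
$$\lim_{n\to\infty}\Sigma_n\ge\sum_{j\ge0}\int_{s_j}^{2s_j}\frac{ds}{W^2}=\int_0^{m/6}\frac{ds}{W^2}\ge\frac16\int_0^m\frac{ds}{W^2}.$$
Let $n\to\infty$, and then let $P\downarrow|\partial A|$. ∎

## 4 Buser Inequality from $L^1$ Curvature

We prove (1) and (2) together. Put $\tau=1$ for (1), and $\tau=\frac{d-2}{d-1}$ for (2). Fix $\epsilon\in(0,1)$, and set
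$$\delta=\epsilon^{1/\tau},\qquad B=\delta^{\tau-1}\ge1 .$$
Thus $B=1$ in the first case and $B=\epsilon^{-1/(d-2)}$ in the second.

We may assume that $\lambda_2>0$ and that $\kappa=\kappa(K)$ and $|\partial A|$ are finite. Multiplying lengths by $\ell$, with $\mu$ fixed, divides $\lambda_2$ and $k$ by $\ell^2$ and divides $|\partial A|$ by $\ell$. If $K$ is also divided by $\ell^2$, both inequalities are unchanged. So we may assume $\lambda_2+K=1$.

Let $g\in C_c^\infty(M)$ satisfy $|g|\le1$, and put $T=\int|\nabla g|\,d\mu$. We will prove
$$(1-\epsilon)\sqrt{\lambda_2\operatorname{Var}_\mu g}\le\sqrt{\tau\kappa}+(1+\sqrt5)\,B\sqrt{2T}.\tag{5}$$

### 4.1 Proof Strategy: Smoothing by a Capillary Equation

For $\eta\in(0,1]$, let $u$ minimize
$$J(u)=\int\Big(\sqrt{1+|\nabla u|^2}-1+\frac\eta2|\nabla u|^2+\frac12(u-g)^2\Big)d\mu$$
over $H^1(\mu)$. This is a smoothed form of total variation denoising [ROF92]. The functional is continuous, coercive and strictly convex, so it has a unique minimizer. Truncation to $[-1,1]$ does not increase $J$, so $|u|\le1$.

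Write $\operatorname{div}_\mu X=\rho^{-1}\operatorname{div}(\rho X)$, and put
$$G=|\nabla u|,\qquad F_0=\frac G{\sqrt{1+G^2}},\qquad F=F_0+\eta G,\qquad V=\Big(\frac1{\sqrt{1+G^2}}+\eta\Big)\nabla u .$$
Thus $|V|=F$. The Euler–Lagrange equation is
$$\operatorname{div}_\mu V=f,\qquad\text{where }f=u-g .$$
For fixed $\eta$ this equation has smooth coefficients, is locally uniformly elliptic, and has flux of linear growth. Its bounded weak solutions are therefore smooth [LU68, Chapter 4].

If $M$ is closed, put $\zeta=1$. If $M=\mathbb R^d$, put $\zeta(x)=\zeta_1(x/R)$, where $\zeta_1\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ near the origin. Take $R$ large enough that $\zeta g=g$. Below, $o(1)$ denotes an error that vanishes when first $\eta\to0$ and then $R\to\infty$.

We have $\frac12F_0^2\le\sqrt{1+G^2}-1$. Also $J(u)\le J(g)\le T+\frac\eta2\|\nabla g\|^2$. Hence
$$\|F_0\|^2+\|f\|^2\le2T+O(\eta),\qquad\|\eta G\|^2=O(\eta).\tag{6}$$

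### 4.2 Key Technical Lemma: A Bochner Inequality for the Flux

Define
$$a(t)=(t^2+\delta^2)^{(\tau-1)/2},\qquad X=a(F)\,V .$$
The field $X$ is smooth, because $F^2=|V|^2$ is smooth. The function $a$ is nonincreasing and at most $B$. For (1) we simply have $a=1$ and $X=V$.

Bochner-type estimates for nonlinear fluxes are familiar from regularity theory; see Cianchi and Maz'ya [CM18]. The exponent $\frac{d-2}{d-1}$ is the one in the refined Kato inequality for harmonic functions.

**Lemma 4.1.** *Almost everywhere,*
$$(\operatorname{div}_\mu X)^2-\operatorname{tr}(\nabla X\circ\nabla X)\le a(F)^2\big(f^2-\tau|\nabla F|^2\big).$$

*Proof.* Almost everywhere on $\{G=0\}$, each of $X$, $\nabla X$ and $\nabla F$ vanishes. So we may work at a point where $G>0$.

Let $n=\nabla u/G$, and choose an orthonormal basis with $e_d=n$ at that point. Subscripts denote covariant derivatives. Put
$$S=(u_{ij}/G)_{i,j<d},\qquad H=\operatorname{div}_\mu n .$$
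Then $H^2-|S|^2\le\tau H^2$. This is trivial when $\tau=1$. When $\rho$ is constant, it follows from $H=\operatorname{tr}S$ and the Cauchy–Schwarz inequality.

Write $a=a(F)$. The derivative of $t\,a(t)$ at $t=F$ is $ca$, where
$$c=1-(1-\tau)\frac{F^2}{F^2+\delta^2}\in[\tau,1].$$
Since $X=aFn$, the entries $N_{ij}=\langle\nabla_{e_j}X,e_i\rangle$ are
$$N_{ij}=aFS_{ij}\quad(i,j<d),\qquad N_{id}=aF\,\frac{G_i}{G}\quad(i<d),\qquad N_{dj}=caF_j\quad(j\le d).$$

As a function of $G$, the quantity $F$ is increasing and concave, and it vanishes at $0$. Hence $0\le dF/dG\le F/G$, which gives $F_i\,FG_i/G\ge F_i^2$. Therefore
$$\operatorname{tr}(N^2)\ge a^2\Big(F^2|S|^2+c^2F_d^2+2c\sum_{i<d}F_i^2\Big).$$
Also $\operatorname{div}_\mu X=a(cF_d+FH)$. So the left side of the lemma is at most
$$a^2\Big(2cF_d\,FH+\tau(FH)^2-2c\sum_{i<d}F_i^2\Big).$$

The Euler–Lagrange equation says that $FH=f-F_d$. Substituting, and using $F_d(f-F_d)\le f^2/4$, gives
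$$2cF_d\,FH+\tau(FH)^2=\tau(f^2-F_d^2)+2(c-\tau)F_d(f-F_d)\le f^2-\tau F_d^2 .$$
Since $2c\ge\tau$, the lemma follows. ∎

**Lemma 4.2.** *We have* $\displaystyle\ \tau\int\zeta^2a(F)^2|\nabla F|^2\,d\mu\le\kappa+2TB^2+o(1)$.

*Proof.* Every smooth vector field satisfies the Bochner–Yano identity
$$\operatorname{div}_\mu(\nabla_XX)-X(\operatorname{div}_\mu X)=\operatorname{tr}(\nabla X\circ\nabla X)+\operatorname{Ric}_\mu(X,X).$$
Multiply by $\zeta^2$ and integrate by parts. This gives
$$\int\zeta^2\big[(\operatorname{div}_\mu X)^2-\operatorname{tr}(\nabla X\circ\nabla X)\big]d\mu=\int\zeta^2\operatorname{Ric}_\mu(X,X)\,d\mu-\mathcal E,$$
where
$$\mathcal E=\int\big[2X(\zeta^2)\operatorname{div}_\mu X+\nabla^2(\zeta^2)(X,X)\big]d\mu .$$
On a closed manifold, $\mathcal E=0$. On $\mathbb R^d$ we have $X=V$ and $\operatorname{div}_\mu X=f$, so (6) gives $\mathcal E=O(1/R)$ uniformly in $\eta$. Lemma 4.1 now yields
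$$\tau\int\zeta^2a(F)^2|\nabla F|^2d\mu\le B^2\|f\|^2+\int\zeta^2k|X|^2d\mu+o(1).$$

Let $y=a(F_0)F_0$. Then $|X|\le y+B\eta G$. Moreover $y\le F_0^\tau\le1$ and $y\le BF_0$. It follows that
$$ky^2\le(k-K)_++KB^2F_0^2 .$$
The function $k$ is bounded on the support of $\zeta$, and $\|\eta G\|\to0$ as $\eta\to0$. Hence
$$\int\zeta^2k|X|^2d\mu\le\kappa+KB^2\|F_0\|^2+o(1).$$
To finish, use $K\le1$ and (6). ∎

### 4.3 Upper Bounding the Numerator

Define
$$a_*=\int_0^1a(t)\,dt,\qquad\Psi(t)=\min\Big(1,\frac1{a_*}\int_0^ta\Big),\qquad v=\zeta\,u\,(1-\Psi(F)).$$
The function $v$ is Lipschitz and compactly supported. Since $a(t)\ge(t+\delta)^{\tau-1}$, we have
$$a_*\ge\frac{(1+\delta)^\tau-\delta^\tau}{\tau}\ge\frac{1-\epsilon}\tau .$$

The function $\Psi$ is nondecreasing and concave, with $\Psi(0)=0$ and $\Psi(1)=1$. So $\Psi(F)\ge F_0$, and
$$(1-\Psi(F))\,G\le(1-F_0)\,G=F_0\big(\sqrt{1+G^2}-G\big)\le F_0 .$$
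Using $|u|\le1$ and Lemma 4.2, we obtain
$$\|\nabla v\|\le\|F_0\|+\frac{\|\zeta\,a(F)\nabla F\|}{a_*}+\|\nabla\zeta\|\le\|F_0\|+\frac{\sqrt{\tau\kappa}+B\sqrt{2T}}{1-\epsilon}+o(1).\tag{7}$$

### 4.4 Lower Bound on the Denominator

We have $v-g=\zeta f-\zeta u\,\Psi(F)$ and $\Psi(F)\le BF/a_*$. By (6) and the triangle inequality,
$$\sqrt{\operatorname{Var}_\mu v}\ge\sqrt{\operatorname{Var}_\mu g}-\|f\|-\frac B{1-\epsilon}\|F_0\|-o(1).\tag{8}$$

### 4.5 Bounding the Rayleigh Quotient (Proof of Theorem 1.7)

Insert (7) and (8) into $\lambda_2\operatorname{Var}_\mu v\le\|\nabla v\|^2$. Since $\lambda_2\le1\le B$, we get
$$(1-\epsilon)\sqrt{\lambda_2\operatorname{Var}_\mu g}\le\sqrt{\tau\kappa}+B\big(\sqrt{2T}+\|f\|+2\|F_0\|\big)+o(1).$$
By (6) and the Cauchy–Schwarz inequality, $\|f\|+2\|F_0\|\le\sqrt5\,\sqrt{2T}+o(1)$. This proves (5).

Now cut off and smooth the functions $2\phi_j-1$ from Definition 1.1. This gives admissible functions $g_j$ with
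$$\operatorname{Var}_\mu g_j\to4\mu(A)\mu(A^c),\qquad\limsup_{j}\int|\nabla g_j|\,d\mu\le2|\partial A| .$$
Since $2(1+\sqrt5)<7$, inequality (5) gives (2). Taking $\tau=1$ and letting $\epsilon\to0$ gives (1). ∎

## 5 Cheeger Inequality

The following is standard [Che70; CMWW20, §4]. We include the proof because our densities may be rough.

**Lemma 5.1.** *Every $u$ as in Definition 1.2 satisfies $\Phi_{\rm sweep}(u)\le2\sqrt{R(u)}$.*

*Proof.* Let $c$ be a median of $u$, and put $g=(u-c)|u-c|$ and $A_t=\{g>t\}$. Use the functions $\min(1,j(g-t)_+)$ in Definition 1.1. Fatou's lemma and the Cauchy–Schwarz inequality give
$$\int_{\mathbb R}|\partial A_t|\,dt\le\int|\nabla g|\,d\mu\le2\|u-c\|\,\|\nabla u\|\le2\sqrt{R(u)}\,\|u-c\|^2 .$$
On the other hand,
$$\int_{\mathbb R}\min\big(\mu(A_t),\mu(A_t^c)\big)\,dt=\int|g|\,d\mu=\|u-c\|^2 .$$
Each $A_t$ is a superlevel set of $u$, so the lemma follows. ∎

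If no principal eigenfunction exists, one can therefore sweep an approximate minimizer instead.

## 6 Classical Spectral Sweep Cuts have Good Sparsity (Proof of Theorem 1.5)

The first assertion is Lemma 5.1.

**Part (a), for the score.** Hölder's inequality gives $\omega(s)\le Lm\,(s/m)^{1-1/p}$. Put
$$s_*=m\min\big(1,(\Phi/L)^{p/(p-1)}\big).$$
Then $\omega(s_*)\le|\partial A|$, so the integral in Theorem 1.6 is at least $s_*/(4|\partial A|^2)$. Hence $\lambda_2\le C\Phi^2m/s_*$, which is the claim.

**Part (b).** Put $W=|\partial A|+\omega$ and $s_*=m\Phi^2/L^2$. Hardy's inequality, applied to the decreasing rearrangement of $|b|$, gives $\int_0^1(\omega(s)/s)^2ds\le4mL^2$. Therefore
$$\Big(\int_{s_*}^m\frac{W^2}{s^2}\,ds\Big)^{1/2}\le\frac{|\partial A|}{\sqrt{s_*}}+2L\sqrt m=3L\sqrt m .$$
By the Cauchy–Schwarz inequality,
$$4\log^2\frac L\Phi=\Big(\int_{s_*}^m\frac{ds}s\Big)^2\le9L^2m\int_0^m\frac{ds}{W^2}.$$
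Now apply Theorem 1.6.

**Part (a), for the curvature.** Square (1) and use $\mu(A)\mu(A^c)\ge m/2$. This gives $\lambda_2\le\kappa(K)/m+49\,\Phi\sqrt{\lambda_2+K}$, and hence
$$\lambda_2\le49^2\Phi^2+98\sqrt K\,\Phi+\frac{2\kappa(K)}m .\tag{9}$$
By hypothesis, $\kappa(K)\le K^{1-p/2}\,mL^p$. Choose $\sqrt K=L\,(L/\Phi)^{1/(p-1)}$.

**Part (c).** Write $\rho=\sum_ic_i\varphi_i$, where $\varphi_i$ is the standard Gaussian density centered at $z_i$. Put $p_i=c_i\varphi_i/\rho$ and $D_{ij}=|z_i-z_j|^2$. Differentiation gives
$$\operatorname{Ric}_\mu=I-\sum_{i<j}p_ip_j\,(z_i-z_j)\otimes(z_i-z_j),\qquad\text{so}\qquad k\le\sum_{i<j}p_ip_jD_{ij}.$$
The pairs with $D_{ij}\le K$ contribute at most $K$ to the last sum.

For the remaining pairs, use $\rho\ge2\sqrt{c_ic_j\varphi_i\varphi_j}$ to get
$$\int p_ip_j\,d\mu\le\tfrac12\sqrt{c_ic_j}\,e^{-D_{ij}/8}.$$
We also have $te^{-t/8}\le6e^{-t/16}$ and $\sum_{i<j}\sqrt{c_ic_j}\le N/2$. It follows that $\kappa(K)\le\frac32Ne^{-K/16}$. Take $K=16\log(e+N/|\partial A|)$ in (9). ∎

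## 7 The Inequalities are Optimal: Examples

### 7.1 A One-Dimensional Lower Bound

We use an elementary estimate of Hardy–Muckenhoupt type [Muc72].

**Lemma 7.1.** *Let $\rho$ be an even, positive, continuous probability density on a symmetric open interval. Let $x_0,\Lambda>0$, and suppose that $\rho(x)\ge\Lambda\,\mu((x,\infty))$ for $x\ge x_0$. Then*
$$\frac1{\lambda_2}\le\frac12\int_0^{x_0}\frac{dx}\rho+\frac4{\Lambda^2}.$$

*Proof.* Work on $x>0$. Write $u-u(0)=u_1+u_2$, where $u_1(x)=u(\min(x,x_0))-u(0)$. The Cauchy–Schwarz inequality gives
$$\|u_1\|^2\le\frac12\Big(\int_0^{x_0}\frac{dx}\rho\Big)\|u_1'\|^2 .$$
Next,
$$\|u_2\|^2\le\int_{x>x_0}2|u_2u_2'|\,\mu((x,\infty))\,dx\le\frac2\Lambda\|u_2\|\,\|u_2'\| .$$
Add the resulting bounds on $\|u_1\|$ and $\|u_2\|$, and apply Cauchy–Schwarz with $\|u'\|^2=\|u_1'\|^2+\|u_2'\|^2$. The same argument works on $x<0$. Finally, $\operatorname{Var}_\mu u\le\int(u-u(0))^2d\mu$. ∎

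### 7.2 A Trough for Every Modulus (Proof of Theorem 1.8(i))

We prescribe the density as a function $h$ of the mass $s$ measured from the cut. Set
$$h(s)=P+\frac{\omega_0(s)}{16}\ \text{ on }[0,\tfrac14],\qquad h(s)=\Lambda\big(\tfrac12-s\big)\ \text{ on }[\tfrac14,\tfrac12),$$
where $\Lambda=4h(1/4)\le\omega_0(1)/2$. The map $x(s)=\int_0^sdt/h(t)$ takes $[0,\frac12)$ onto $[0,\infty)$. Define $\rho(\pm x(s))=h(s)$.

Then $\mu((0,x(s)))=s$ and $|b(\pm x(s))|=|h'(s)|$. The cut $A=(0,\infty)$ has mass $1/2$ and perimeter $P$. By the concavity of $\omega_0$,
$$\omega(s)\le\frac{\omega_0(s)}8+\Lambda s\le\omega_0(s),\qquad0\le s\le1 .$$
Lemma 7.1, with $x_0=x(1/4)$, gives
$$\frac1{\lambda_2}\le\frac12\int_0^{1/4}\frac{ds}{h^2}+\frac1{4h(1/4)^2}\le\frac32\int_0^{1/4}\frac{ds}{h^2}\le\frac{384}Q .$$

For the planar example we add a long transverse direction, as in [CMWW20, §7]. Let $\lambda$ be the principal eigenvalue of $\rho$. Multiply $\rho(x)$ by the Gaussian density in $y$ of variance $2/\lambda$, and take $U=\lambda y^2/4$. The score modulus and the perimeter of $\{x>0\}$ are unchanged.

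Tensorization of variance gives
$$\operatorname{Var}u\le\frac1\lambda\|\partial_xu\|^2+\frac2\lambda\|\partial_yu\|^2 .$$
Together with the equality case of the Gaussian Poincaré inequality, this shows that the principal eigenfunctions are the nonconstant affine functions of $y$. Their sweep cuts are horizontal half-planes, which have sparsity at least $\sqrt{\lambda/\pi}$. ∎

**Score moments.** In the one-dimensional example, $\int|b|^pd\mu\asymp\int_0^1(\omega_0')^p\,ds$. Take $\omega_0(s)=P[(1+s/\delta)^a-1]$, let $\delta\to0$, and put $L^p=2\int|b|^pd\mu$. The implied constants below depend on $a$ and $p$.

- If $p>2$ and $\frac12<a<1-\frac1p$, then $L^p\asymp P^p\delta^{1-p}$ and $\lambda_2\gtrsim P^2/\delta$. This matches Theorem 1.5(a).
- If $p=2$ and $a=\frac12$, then $L^2\asymp P^2\delta^{-1}\log(1/\delta)$ and $\lambda_2\gtrsim P^2/(\delta\log(1/\delta))$. This matches Theorem 1.5(b).

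For $1\le p<2$, take instead $\omega_0(s)=s^a$ with $1-\frac1p<a<\frac12$. As $P\to0$, the $p$-th moment of the score stays bounded and $\lambda_2$ stays bounded away from zero. So no moment below the second gives a guarantee.

### 7.3 Dumbbells (Proof of Theorem 1.8(ii))

Let $0<\delta\le r$, with $r\to0$. Choose a smooth even convex function $\ell$ with $\ell(x)=|x|$ for $|x|\ge\delta$ and $\ell''\le2/\delta$. Put $\sigma(x)=\sin(r+\ell(x))$ for $|x|\le\pi-r$. Then $dx^2+\sigma(x)^2g_{S^{d-1}}$ is a smooth metric on $S^d$. It consists of two round spheres joined by a short neck.

Let $N=\int\sigma^{d-1}dx$, which tends to a positive constant. The cut $A=\{x>0\}$ has mass $1/2$ and $|\partial A|\asymp r^{d-1}$.

The eigenvalues of the Ricci tensor are
$$-(d-1)\frac{\sigma''}\sigma\qquad\text{and}\qquad-\frac{\sigma''}\sigma+(d-2)\frac{1-\sigma'^2}{\sigma^2}.$$
Since $|\sigma'|\le1$ and $\sigma''\le\ell''$, we have $k\le(d-1)\ell''/\sigma$. Using $\int\ell''=2$, we get
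$$\kappa(0)\le\frac{2(d-1)(r+\delta)^{d-2}}N .$$

Split a function into its mean over each sphere $\{x=\text{const}\}$ and the remainder. The two parts are orthogonal in $L^2$ and in energy. The remainder has Rayleigh quotient at least $d-1$, because $\sigma\le1$.

For the mean, apply Lemma 7.1 to the density $\sigma^{d-1}/N$, with $x_0=\pi/2-r$ and $\Lambda=2/\pi$. We have
$$\int_0^{x_0}\sigma^{1-d}dx\le\int_r^{\pi/2}\sin^{1-d}t\,dt=(1+o(1))\frac{r^{2-d}}{d-2}.$$
Therefore
$$\lambda_2\ge(1-o(1))\,\frac{2(d-2)\,r^{d-2}}N .$$
Choosing $\delta=r^2$ gives both assertions. ∎

**Curvature moments.** Choose $\delta=r$ instead. Then $\int k^{p/2}d\mu\lesssim r^{d-p}$, $\Phi\asymp r^{d-1}$ and $\lambda_2\gtrsim r^{d-2}$. With $L^p\asymp r^{d-p}$, the bound in Theorem 1.5(a) has order $r^{d-2}$, and $\Phi/L\to0$. So its exponent is optimal for every $p>2$ in every dimension $d\ge3$.

## 8 Conclusion and Future Directions

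For balanced cuts, the failure of Buser's inequality is controlled by the distribution of the score, and also by the $L^1$ norm of the negative curvature. The extremal examples are troughs like that of [CMWW20] in the first case, and dumbbells in the second.

We leave three questions open. What is the best constant in Theorem 1.6? What is the optimal dependence on the number of parts in multi-way versions of Theorems 1.6 and 1.7? Finally, does Corollary 3.4 lead to finite-sample guarantees for graph spectral clustering that depend on the density only through its score modulus?
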